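# THE OPTIMAL RATE OF CONVERGENCE UNDER WEAK SHARP MINIMA FOR CONVEX INFINITE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a Lipschitz convex function with weak sharp minima on an $n$-dimensional normed space can be minimized from its values and subgradients. For fixed $n$ and a fixed condition number greater than one, the optimal worst-case expected number of queries of a randomized method for accuracy $\varepsilon\to0$ is
$$(n+1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
The constant $n+1$ becomes $n$ when the optimal value is known. Deterministic methods attain the same order, with a leading constant at most $n$ times larger. Neither smoothness nor uniqueness of the solution is assumed. As an application, convex infinite optimization problems in finitely many variables, with uniformly Lipschitz data, weak sharp minima and an arbitrary index set, can be solved with error $O(N^{-cN})$ in $N$ steps, given a Lipschitz constant and a ball meeting the solution set. Each step uses one nearly most violated constraint. In an infinite-dimensional Banach space, no deterministic first-order method converges superlinearly on all Lipschitz convex problems with weak sharp minima.

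**Key words.** weak sharp minima, infinite optimization problems, superlinear convergence, oracle complexity, ε-subdifferentials

**AMS subject classifications.** 90C25, 90C34, 90C60, 49J52

## 1. Introduction

Let $X$ be a real normed space, $\Omega\subseteq X$ a nonempty closed convex set, and $Y$ any nonempty set. Given convex functions $f$ and $\phi_y$ ($y\in Y$) on $X$, consider the problem
$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & x\in\Omega,\\ & \phi_y(x)\le0,\quad\forall y\in Y.\end{array}\tag{1.1}$$
See [9] for applications. Write $\lambda$ for its optimal value and $S$ for its solution set, and put
$$\hat f:=f+\sup_{y\in Y}[\phi_y]_++\mathrm d_\Omega .$$
Problem (1.1) has the weak sharp minima property with modulus $\alpha>0$ if
$$\alpha\,\mathrm d_S(x)\le\hat f(x)-\lambda\tag{1.2}$$
for each $x\in X$. The bounded and local versions require (1.2) on balls. Weak sharp minima were characterized geometrically in [3, 4] for a single function, by Zheng and Yang [17] for compact $Y$, and by Li, Meng, Peng, Hu and Yao [11] for arbitrary $Y$, by means of ε-subdifferentials.

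A main reason for verifying (1.2) is that it makes algorithms converge faster. It yields finite termination of the proximal point method [6], but each step of that method is itself an infinite optimization problem. For methods using only values and subgradients, it yields linear convergence [8, 14], and linear rates are optimal for subgradient methods in Euclidean spaces of unrestricted dimension [16]. In a fixed dimension, however, linear convergence in value is available without any sharpness, by the following result of Nemirovski and Yudin [13] (see [2] for randomized methods).

**Theorem 1.1.** *The number of first-order queries needed to minimize every convex function on $[-1,1]^n$ that is $1$-Lipschitz for the maximum norm, to a small accuracy $\varepsilon$, is of order $n\log(1/\varepsilon)$.*

This raises the question of what weak sharpness alone is worth in finitely many variables. Faster rates are known under additional hypotheses. Charisopoulos and Davis [5] proved local superlinear convergence of a subgradient method when the optimal value is known and a semismoothness condition holds along the solution set. Convex functions are semismooth at each point [12], but need not satisfy that condition when the solution is not unique. Gebken and Ulbrich [7] obtain superlinear convergence from higher-order models. For $n=1$ and a known optimal value, Radzik's analysis [15] of Newton's method gives an upper bound of the order in (1.3) below. We know of no earlier determination of the optimal rate under (1.2) in a fixed dimension.

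The purpose of this paper is to settle this question. Let $\dim X=n$, and let $\kappa>1$ be a fixed bound for the ratio of the Lipschitz constant to the modulus. We prove in Theorem 3.5 that the optimal expected number of queries of a randomized method is
$$(k+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad k=\begin{cases}n+1,&\text{if the optimal value is unknown},\\ n,&\text{if it is known}.\end{cases}\tag{1.3}$$
The leading constant depends neither on the norm nor on $\kappa$. Formula (1.3) persists even if $\kappa$ grows, as long as $\log\kappa=(\log(1/\varepsilon))^{o(1)}$. For deterministic methods we obtain the same order, with a constant between $k$ and $nk$. Thus weak sharp minima yield superlinear convergence at the rate $N^{-cN}$. This form of the rate cannot be improved even on individual problems, and among Banach spaces deterministic superlinear convergence characterizes finite dimension; see Theorem 3.6.

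The upper estimate rests on the ε-subdifferentials at a solution. As ε decreases they form a nested family of convex sets, and weak sharpness keeps a fixed ball inside them until ε falls below the diameter of the solution set. By a volume argument they are almost constant on most scales. On such scales all the cuts pass very near one point, which can be located by solving linear equations, an idea also used in [5]. When the diameter of the solution set is reached, we pass to a hyperplane on which weak sharpness is retained. The lower estimate is an information argument, in the tradition of [2, 13], applied to a random system of affine functions with rounded constant terms.

Section 2 contains the definitions and some lemmas. In section 3 we prove the upper and lower estimates and deduce the main theorems. Section 4 treats problem (1.1), where the supremum over $Y$ need not be attained.

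## 2. Notation and preliminary results

We write $\mathbb B(x,r)$ for a closed ball, $\mathbb B$ for the closed unit ball of $X$ or $X^*$, and $\mathrm d_A$ for the distance function of a set $A$. Logarithms are natural. For a convex function $F:X\to\mathbb R$, let $F_*$ be its infimum and $S_F$ its set of minimizers. A point $x$ is *$t$-optimal* if $F(x)-F_*\le t$. For $s\ge0$,
$$\partial_sF(z):=\{g\in X^*\mid F(x)\ge F(z)+\langle g,x-z\rangle-s,\ \forall x\in X\},\qquad\partial F(z):=\partial_0F(z).$$

**Definition 2.1.** Let $\kappa\ge1$ and $\varepsilon>0$.

(a) A convex function $F:X\to\mathbb R$ is *$\kappa$-sharp* if it is $1$-Lipschitz, $S_F\neq\emptyset$ and $F-F_*\ge\kappa^{-1}\mathrm d_{S_F}$ on $X$. The class $\mathcal W(X,\kappa)$ consists of the $\kappa$-sharp functions with $S_F\cap\mathbb B\ne\emptyset$. Its subclass $\mathcal W_0(X,\kappa)$ is defined by $F_*=0$.

(b) An *oracle* for $F$ assigns to each query $x$ the value $F(x)$ and some $g\in\partial F(x)$. The affine minorant $F(x)+\langle g,\cdot-x\rangle$ is called the *cut* at $x$.

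(c) A *method* chooses queries $x_1,x_2,\dots$, each as a function of the earlier answers and, if the method is randomized, of a random seed. In finite dimensions, methods and oracles are assumed to be Borel. We put
$$e_N:=\min_{i\le N}F(x_i)-F_*,\qquad T_\varepsilon:=\inf\{N\mid e_N\le\varepsilon\}.$$

(d) For a class of functions, $N^{\rm ran}(\varepsilon)$ is the infimum over randomized methods of the supremum of $\mathbb E\,T_\varepsilon$ over all functions in the class and all their oracles. Restricting to deterministic methods defines $N^{\rm det}(\varepsilon)$.

Other Lipschitz constants and initial balls reduce to these by scaling. In the rest of this section $\dim X=n<\infty$. The letter $C$ and the $O$-notation stand for positive constants depending only on $n$, unless stated otherwise. The first lemma is the standard estimate for the center of gravity method [13].

**Lemma 2.2.** *Let $F$ be convex and $1$-Lipschitz, let $Q\subseteq X$ be a given nonempty compact convex set, and let $\eta>0$. A deterministic method finds, within $C\log(2+\operatorname{diam}Q/\eta)$ queries, a query point $x\in Q$ with $F(x)\le\min_QF+\eta$.*

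The next lemma makes a bounded weak sharpness inequality global. It uses the same radial argument as [11, Proposition 3.5].

**Lemma 2.3.** *Let $F$ be convex and $1$-Lipschitz, $S_F\cap\mathbb B(c,R)\ne\emptyset$, $D:=\mathbb B(c,2R)$ and $0<\alpha\le1$. Suppose that $F-F_*\ge\alpha\,\mathrm d_{S_F}$ on $D$. Then*
$$F+2\mathrm d_D-F_*\ge\tfrac\alpha4\,\mathrm d_{S_F\cap D}\quad\text{on }X.$$

*Proof.* Fix $z\in S_F\cap\mathbb B(c,R)$. Let $x\in D$, let $p$ be a nearest point to $x$ in $S_F$, and put $s:=\|x-p\|$. The point $p':=(Rp+sz)/(R+s)\in S_F$ satisfies
$$\|p'-c\|\le\frac{R(2R+s)+sR}{R+s}=2R,\qquad\|x-p'\|\le\frac{Rs+3Rs}{R+s}\le4s.$$
This proves the inequality on $D$. For arbitrary $x$ with a nearest point $x'\in D$, use $F(x)+2\mathrm d_D(x)\ge F(x')+\|x-x'\|$. □

For a convex body $K\subseteq X^*$ with support function $\sigma_K$, the width $w_K(u):=\sigma_K(u)+\sigma_K(-u)$ is a norm on $X$. Let $U_K$ be its unit ball, and put $V(K):=\operatorname{vol}U_K$.

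**Lemma 2.4.** *Let $K_2\subseteq K_1$ be convex bodies with $V(K_2)\le(1+\delta)V(K_1)$. Write $w_i:=w_{K_i}$ and $U_i:=U_{K_i}$. Then*
$$w_1-w_2\le2\delta^{1/n}w_1\qquad\text{and}\qquad\int_{U_1}(w_1-w_2)\le C\delta\operatorname{vol}U_1.$$

*Proof.* Note that $U_1\subseteq U_2$. Let $w_2(u)=1$ and $w_1(u)=1+a$, and put $t:=a/(2+a)$. The set $(1-t)u+tU_1$ lies in $U_2$, and on it $w_1\ge(1-t)(1+a)-t=1$. Hence $t^n\le\delta$, and so $a/(1+a)\le2t\le2\delta^{1/n}$. For the second assertion, the identity $\int_Xe^{-w_i}=n!\operatorname{vol}U_i$ gives
$$n!\,\delta\operatorname{vol}U_1\ge\int_X(e^{-w_2}-e^{-w_1})\ge e^{-1}\int_{U_1}(w_1-w_2).\qquad\square$$

**Lemma 2.5.** *Let $Q\subseteq\mathbb R^k$ be bounded and convex, and let $a$ be an affine function with $|a(\omega_0)|\ge d>0$ for some $\omega_0\in Q$. Then, for each $s>0$,*
$$\operatorname{vol}(Q\cap\{|a|\le s\})\le6\cdot2^k(s/d)\operatorname{vol}Q.$$

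*Proof.* Let $Q':=Q\cap\{|a|\le s\}$. Consider the sets $(1-t)Q'+t\omega_0\subseteq Q$, where $t\in[0,1/2]$ is a multiple of $3s/d$. They are disjoint, because on each of them $|a-t\,a(\omega_0)|\le s$. There are at least $d/(6s)$ of them, and each has volume at least $2^{-k}\operatorname{vol}Q'$. □

## 3. Optimal rates for convex optimization problems

### 3.1. Upper estimates

We first work in $\mathbb R^n$ with the Euclidean norm $|\cdot|$. The following lemma lowers the dimension once two nearly optimal points are far apart.

**Lemma 3.1.** *Let $F$ be $\kappa$-sharp. Suppose that $\mathrm d_{S_F}(x),\mathrm d_{S_F}(y)\le r$ and $|x-y|=8r>0$. Let $c:=(x+y)/2$, let $E$ be the hyperplane through $c$ orthogonal to $x-y$, and let $D:=E\cap\mathbb B(c,10r)$. Then*
$$\tilde F:=\tfrac13\,(F|_E+2\mathrm d_D)$$
*is $72\kappa$-sharp on $E$, $\tilde F_*=F_*/3$, and $F-F_*\le3(\tilde F-\tilde F_*)$ on $E$.*

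*Proof.* The projections $z_+,z_-$ of $x,y$ onto $S_F$ lie in $\mathbb B(c,5r)$, on opposite sides of $E$, at distance at least $3r$ from $E$. Hence $S_F\cap E$ meets $\mathbb B(c,5r)$ and is the solution set of $F|_E$.

Let $u\in D$, let $p$ be its projection onto $S_F$, and put $s:=|u-p|$. Then $\mathrm d_E(p)\le s$. For a suitable sign, the segment $[p,z_\pm]$ therefore meets $E$ at a point $p'$ with
$$|p-p'|\le\frac s{3r}|p-z_\pm|\le\frac s{3r}|u-z_\pm|\le5s.$$
Thus $\mathrm d_{S_F\cap E}\le6\,\mathrm d_{S_F}$ on $D$. Now apply Lemma 2.3 in $E$, with $R=5r$ and $\alpha=1/(6\kappa)$. □

The next proposition is the key to the upper estimate.

**Proposition 3.2.** *There are a constant $C_1\ge1$, depending only on $n$, and a procedure, in a randomized and a deterministic version, with the following properties. Its input is $x\in\mathbb R^n$, $r,H>0$, $\rho\in(0,1)$ and $m\in\mathbb N$. It returns a point $y$ after at most $2n+(n+1)m$ queries, or $2n+nm$ queries if $F_*$ is known.*

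*Let $F$ be convex and $1$-Lipschitz, let $z\in S_F$ satisfy $|x-z|\le r$, and put $K_i:=\partial_{s_i}F(z)$ for $i=1,2$. Suppose that, for some $\kappa\ge1$ and $0<\delta\le1/C_1$,*
$$H\ge C_1\kappa,\quad s_1\ge2Hr,\quad0<s_2\le\delta\rho^mr,\quad\kappa^{-1}\mathbb B\subseteq K_2,\quad V(K_2)\le(1+\delta)V(K_1).\tag{3.1}$$
*Then $F(y)-F_*\le H\rho^mr$ holds*

(i) *with probability at least $1-C_1m\delta/\rho$ for the randomized version;*

(ii) *for the deterministic version, provided that $\rho\ge C_1\delta^{1/n}$.*

*Proof.* We describe the procedure together with its analysis. If one of its operations is undefined, which can happen when the hypotheses fail or a stage has been unsuccessful, it stops and returns $x$.

Write $\sigma_i:=\sigma_{K_i}$, $w_i:=w_{K_i}$ and $\eta:=2\delta^{1/n}$. By enlarging $C_1$ we can make $\eta$ and $\kappa/H$ as small as we wish. Since $\kappa^{-1}\mathbb B\subseteq K_2\subseteq K_1\subseteq\mathbb B$,
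$$2|u|/\kappa\le w_1(u)\le2|u|.\tag{3.2}$$

*Step 1: the defect of a cut.* Let $\ell$ be the cut at $z+u$, where $|u|\le2Hr$. Let $g$ be its slope, and call $e:=F_*-\ell(z)$ its defect. Then $0\le e\le|u|\le s_1$, so $g\in K_1$. Moreover,
$$\langle g,u\rangle-e=F(z+u)-F_*\ge\sigma_2(u)-s_2.$$
Since $\sigma_1-\sigma_2\le w_1-w_2$, Lemma 2.4 gives
$$e+\big(\sigma_1(u)-\langle g,u\rangle\big)\le(w_1-w_2)(u)+s_2\le\eta\,w_1(u)+s_2.\tag{3.3}$$
Both terms on the left are nonnegative.

*Step 2: a norm adapted to $K_1$.* We use a greedy construction as in [1]. For $i=1,\dots,n$, choose a unit vector $a_i$ annihilated by $d_1,\dots,d_{i-1}$. Query $x\pm Hra_i$, call the slopes $g_i^\pm$, and put $d_i:=g_i^+-g_i^-$.

Let $a=\pm a_i$ and $g=g_i^\pm$. The functions $w_1$ and $\sigma_1-\langle g,\cdot\rangle$ are positively homogeneous and $2$-Lipschitz. So (3.3), applied to $u=Hra+x-z$, and (3.2) yield
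$$\sigma_1(a)-\langle g,a\rangle\le\eta\,w_1(a)+5/H\le w_1(a)/4.$$
Hence $\langle d_i,a_i\rangle\ge w_1(a_i)/2$, and $d_1,\dots,d_n$ form a basis. If $\sum_jt_jd_j\in K_1-K_1$, pairing with $a_i$ gives $|t_i|\le2(1+\sum_{j>i}|t_j|)$. Consequently $\sum_j|t_j|\le3^n$. Define
$$\bar g:=\frac1{2n}\sum_i(g_i^++g_i^-),\qquad|u|_0:=\frac1{4n}\Big(\sum_i\langle d_i,u\rangle^2\Big)^{1/2},\qquad C_0:=4n3^n.$$
Since $\bar g+\frac1{2n}\sum_it_id_i\in K_1$ whenever all $|t_i|\le1$, we obtain
$$\sigma_1(u)-\langle\bar g,u\rangle\ge2|u|_0,\qquad4|u|_0\le w_1(u)\le C_0|u|_0.\tag{3.4}$$
In particular, every element of $K_1-K_1$ has norm at most $C_0$ in the norm dual to $|\cdot|_0$.

*Step 3: extrapolation.* Put $y_0:=x$ and $C':=4C_0+6$. For $j=0,\dots,m-1$, set $b:=\rho^jr$ and carry out the following stage. For $i=0,\dots,n$, query
$$y_j+b(C'v_i+\xi_i),$$
obtaining a cut $\ell_i$ with slope $g_i$ and defect $e^{(i)}$. In the randomized version the $\xi_i$ are independent and uniform on $\{|\xi|_0\le1\}$; in the deterministic version they are zero. We take $v_0:=0$. For $i\ge1$ we choose $v_i$ with
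$$|v_i|_0=1,\qquad\langle g_l-g_0,v_i\rangle=0\quad(1\le l<i),\qquad\langle g_0-\bar g,v_i\rangle\le0.$$
If $F_*$ is known, we omit the query with $i=0$ and use $\ell_0\equiv F_*$, which has slope $0\in K_1$ and defect zero. Let $y_{j+1}$ be the solution of $\ell_0=\dots=\ell_n$. The output is $y:=y_m$.

Suppose that $|y_j-z|_0\le b$, as is the case for $j=0$. Each query of the stage has the form $z+u$, with $u=C'bv_i+u'$ and $|u'|_0\le2b$. By (3.2) and (3.4), $|u|\le C\kappa r\le Hr$, so Step 1 applies. For $i\ge1$, (3.3) and (3.4) give
$$\langle g_i-\bar g,u\rangle\ge(2-\eta C_0)|u|_0-s_2\ge(C'-3)b.$$
As $|\langle g_i-\bar g,u'\rangle|\le2C_0b$, it follows that
$$\langle g_i-g_0,v_i\rangle\ge\langle g_i-\bar g,v_i\rangle\ge\tfrac12.$$
Thus, in the Euclidean norm dual to $|\cdot|_0$, each $g_i-g_0$ has length at most $C_0$ and distance at least $1/2$ from the span of its predecessors. In orthonormal coordinates, the matrix with these rows has determinant at least $2^{-n}$ in absolute value, so its inverse has norm at most $C$. The equations defining $y_{j+1}$ read $\langle g_i-g_0,y_{j+1}-z\rangle=e^{(i)}-e^{(0)}$. Therefore
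$$|y_{j+1}-z|_0\le C\max_ie^{(i)}.\tag{3.5}$$

By (3.3), $e^{(i)}\le C\delta^{1/n}b$. So $|y_{j+1}-z|_0\le\rho b$ under the condition in (ii).

In the randomized version, conditionally on the past, $u$ is uniform on a subset of $Cb\,U_{K_1}$ of volume at least $(4b)^nV(K_1)$, by (3.4). The first inequality in (3.3) and the second assertion of Lemma 2.4 then give $\mathbb E\,e^{(i)}\le C\delta b$. By (3.5) and Markov's inequality, $|y_{j+1}-z|_0\le\rho b$ fails with conditional probability at most $C\delta/\rho$.

Finally, if all $m$ stages succeed, then $F(y)-F_*\le|y-z|\le C\kappa\rho^mr\le H\rho^mr$. □

From now on we write $L:=\log(1/\varepsilon)$. We put $k:=n+1$ for the class $\mathcal W(X,\kappa)$ and $k:=n$ for the class $\mathcal W_0(X,\kappa)$.

**Proposition 3.3.** *Let $\dim X=n\ge1$, let $L$ be sufficiently large in terms of $n$, and let $1\le\kappa\le\exp(L^{1/20})$. Then*
$$N^{\rm ran}(\varepsilon)\le\frac{kL}{\log L-11\log\log(\kappa L)},\qquad N^{\rm det}(\varepsilon)\le\frac{nkL}{\log L-11\log\log(\kappa L)}.$$

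*Proof.* By John's theorem there is a Euclidean norm with $\|\cdot\|\le|\cdot|\le\sqrt n\|\cdot\|$. For this norm the given function is $\sqrt n\kappa$-sharp, and the origin is $1$-optimal. Put
$$\bar\kappa:=72^n\sqrt n\,\kappa,\qquad H:=\kappa L,\qquad P:=\log H,\qquad m:=\lceil P^2\rceil,\qquad\delta:=P^6/L.$$
Let $\rho:=P^{10}/L$ in the randomized case and $\rho:=(P^{10}/L)^{1/n}$ in the deterministic case. Finally, put
$$q:=2H^2\rho^m,\qquad t_i:=q^i,\qquad s(i):=2H^2t_i.$$
For large $L$ we have $\log L\le P\le2L^{1/20}$, the numbers $\delta$, $\rho$ and $\bar\kappa/H$ are as small as we wish, and $\rho^m\le e^{-P^2}$. In particular $q<1$ and $8H^5\rho^m\le\delta$, that is,
$$s(i+2)\le\delta\rho^mHt_i.\tag{3.6}$$

*The method.* It maintains a current function $F$ on a Euclidean space of dimension at most $n$. This function is obtained from the given one by at most $n$ applications of Lemma 3.1. It is therefore $\bar\kappa$-sharp, each query to it costs one original query, and its optimal value is zero if the original one is.

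Block $i=0,1,\dots$ starts from a $t_i$-optimal point $x$ and has three steps.

(a) *Width test.* Let $Q$ be a cube with center $x$ and half-side $16\bar\kappa t_i$. Minimize $F$ on each facet of $Q$ to accuracy $t_i$. By Lemma 2.2 this costs $O(P)$ queries.

Suppose that a boundary point $y$ with $F(y)\le F(x)+t_i$ is found. Move $y$ towards $x$ until $|x-y|=16\bar\kappa t_i$. Both points are $2t_i$-optimal, so Lemma 3.1 applies with $r=2\bar\kappa t_i$. Their midpoint is $t_i$-optimal for $\tilde F$. Restart block $i$ with this point and this function.

If no such $y$ is found, then $F>F(x)$ on the boundary of $Q$. By convexity,
$$S_F\subseteq Q\subseteq\mathbb B(x,Ht_i),\qquad\text{and so}\qquad\operatorname{diam}S_F\le s(i).\tag{3.7}$$

(b) *Extrapolation.* Run the procedure of Proposition 3.2 with $r=Ht_i$, obtaining $y$.

(c) *Verification.* Minimize $F$ on $\mathbb B(y,\bar\kappa t_{i+1})$ to accuracy $t_{i+1}/3$, using $O(P)$ queries. Accept $y$ as the next starting point if no value below $F(y)-t_{i+1}/2$ is found. Otherwise obtain the next starting point by minimizing $F$ on $\mathbb B(x,\bar\kappa t_i)$ to accuracy $t_{i+1}$. This *fallback* costs $O(\log(\bar\kappa/q))=O(P^3)$ queries.

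To justify (c), let $\Gamma:=F(y)-F_*$. If $\Gamma\le t_{i+1}/2$, then $y$ is accepted. If $\Gamma>t_{i+1}$, move from $y$ the fraction $t_{i+1}/\Gamma$ of the way to its projection onto $S_F$. The resulting point lies in $\mathbb B(y,\bar\kappa t_{i+1})$ and has value at most $F(y)-t_{i+1}$, so $y$ is rejected. In all cases the next starting point is $t_{i+1}$-optimal.

When $t_i\le3^{-n}\varepsilon$, or the dimension is zero, the method queries the current point and stops. By Lemma 3.1 this point is $\varepsilon$-optimal for the original function.

*The number of queries.* For each of the successive current functions, fix $z\in S_F$. If $\operatorname{diam}S_F\le s$, then $F-F_*\ge\bar\kappa^{-1}|\cdot-z|-s$, and hence
$$\bar\kappa^{-1}\mathbb B\subseteq\partial_sF(z)\subseteq\mathbb B.\tag{3.8}$$
For those $i$ with $\operatorname{diam}S_F\le s(i)$, put $V_i:=V(\partial_{s(i)}F(z))$. These numbers are nondecreasing in $i$, and by (3.8) the ratio of any two of them is at most $\bar\kappa^n$.

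Call a block that reaches step (b) *good* if
$$\operatorname{diam}S_F\le s(i+2)\qquad\text{and}\qquad V_{i+2}\le(1+\delta)V_i.$$
Whether a block is good is determined before step (b) begins. For each current function, (3.7) shows that the first condition fails in at most two blocks. The second fails in at most $2n\log\bar\kappa/\log(1+\delta)$ further blocks. So the fallbacks in blocks that are not good cost altogether
$$O(P/\delta)\cdot O(P^3)=O(L/P^2).$$

In a good block, (3.6)–(3.8) show that Proposition 3.2 applies with $s_1=s(i)$, $s_2=s(i+2)$ and $\bar\kappa$ in place of $\kappa$. Its conclusion reads $F(y)-F_*\le t_{i+1}/2$. In the deterministic case $\rho=P^{4/n}\delta^{1/n}$, so there is no fallback. In the randomized case a fallback has conditional probability $O(m\delta/\rho)=O(P^{-2})$, and hence expected cost $O(P)$.

At most $(L+n\log3)/\log(1/q)+1$ blocks are completed, and there are at most $n$ restarts. Moreover, $\log(1/q)=m\log(1/\rho)(1-O(1/P))$. The expected total cost, or the total cost in the deterministic case, is therefore at most
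$$\Big(\frac L{\log(1/q)}+O(1)\Big)\big(km+O(P)\big)+O(L/P^2)=\frac{kL}{\log(1/\rho)}\big(1+O(1/P)\big).$$
Since $\log(L/P^{10})=\log L-10\log P$ and $P\ge\log L$, both assertions follow for large $L$. □

### 3.2. Lower estimates

In this subsection $X$ is an $n$-dimensional normed space and $\kappa_0>1$. Constants may depend on $n$ and $\kappa_0$.

**Proposition 3.4.** *Let $k\in\{n,n+1\}$. There is a random function $F\in\mathcal W(X,\kappa_0)$, with $F_*=0$ if $k=n$, such that for every method and all sufficiently large $L$,*
$$\mathbb P\Big(T_\varepsilon\le\frac{kL}{\log L+\frac52\log\log L}\Big)\le L^{-2}.\tag{3.9}$$
*The distribution of $F$ does not depend on $\varepsilon$, and the threshold for $L$ depends only on $n$ and $\kappa_0$. The function $F$ is the supremum of a sequence of affine functions. The oracle returns the first one that is active at the query, or the zero slope at the minimizer. Estimate (3.9) remains true if all the active ones are revealed.*

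*Proof.* *Step 1: the construction.* Let $\theta:=\kappa_0^{-1/2}$, and let $G$ be a $(1-\theta)$-net of the unit sphere of $X^*$ with at most $C$ elements. Then $p(u):=\max_{g\in G}\langle g,u\rangle$ satisfies $\theta\|u\|\le p(u)\le\|u\|$. For $j\ge1$ put
$$A_j:=j\log^2(j+1),\qquad\beta_1:=1,\qquad\beta_{j+1}:=\beta_j-c/A_j,\qquad r_j:=2^{-j}A_j/c,$$
where $c>0$ is chosen so that $\beta_j\downarrow\theta$. Note that
$$A_{j+i}\le(1+i)^3A_j,\qquad r_{j+i}\le2^{-i}(1+i)^3r_j.\tag{3.10}$$

Let $z$ be uniform on $\mathbb B$. If $k=n+1$, let $\tau$ be independent of $z$ and uniform on $[0,1]$; if $k=n$, let $\tau:=0$. Thus $\omega:=(z,\tau)$ is uniform on a $k$-dimensional convex body $W$. For $j\ge1$ and $g\in G$ define
$$\Lambda_{j,g}(\omega):=\tau-\beta_j\langle g,z\rangle,\qquad\ell_{j,g}(x):=\beta_j\langle g,x\rangle+2^{-j}\big(\lfloor2^j\Lambda_{j,g}(\omega)\rfloor-3\big),$$
and put $F:=\sup_{j,g}\ell_{j,g}$. We have
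$$\ell_{j,g}(x)=\tau+\beta_j\langle g,x-z\rangle-e_{j,g},\qquad3\cdot2^{-j}\le e_{j,g}<4\cdot2^{-j}.\tag{3.11}$$
Hence $F$ is $1$-Lipschitz and $F(z)=\tau$. Letting $j\to\infty$ gives $F\ge\tau+\theta^2\|\cdot-z\|$. So $F\in\mathcal W(X,\kappa_0)$ and $F_*=\tau$.

Let $x\ne z$, let $s:=p(x-z)$, and choose $g'\in G$ with $\langle g',x-z\rangle=s$. By (3.11), $\ell_{j,g}(x)<\ell_{j+1,g'}(x)$ if $s<r_j$, and $\ell_{j,g}(x)<\ell_{j-1,g'}(x)$ if $j\ge2$ and $s>5r_j$. Thus the supremum is attained at $x$, and every active pair $(j,g)$ satisfies
$$r_j\le s,\qquad\text{and}\qquad s\le5r_j\ \text{ if }j\ge2.\tag{3.12}$$
By (3.10), the indices $j$ of any two active pairs differ by at most an absolute constant.

*Step 2: the information in one answer.* By conditioning on the seed, we may assume that the method is deterministic. Let an answer consist of $F(x)$ and the set of active pairs. There are countably many possible histories, so we may discard the null event that some query equals $z$.

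The set of $\omega$ producing a given finite history will be called a *cell*. An answer says that each $\ell_{j,g}(x)$ is equal to, or less than, a given number. So a cell is obtained from $W$ by restricting each linear functional $\Lambda_{j,g}$ to an interval. In particular, it is convex.

Fix a cell $Q$ of positive probability, let $x$ be the next query, and put $D:=\sup_Q\|x-z\|$. We claim that $\tau$ varies by at most $6D$ on $Q$. Let $(z,\tau),(z',\tau')\in Q$, and suppose that $h:=(\tau'-\tau)/2-D>0$. As $h\le1/2$, there is $z''\in\mathbb B$ with $\|z''-z\|=h$. Put $\tau'':=\tau+h$. Then
$$\tau''-\tau=\|z''-z\|,\qquad\tau'-\tau''=h+2D\ge\|z'-z''\|.$$
So the value of each $\Lambda_{j,g}$ at $(z'',\tau'')$ lies between its values at the two given points, and $(z'',\tau'')\in Q$. It follows that $h\le2D$, which proves the claim. Consequently $F(x)$ varies by at most $7D$ on $Q$.

Define the *level* of an answer to be its least active index $j$. Let $M_j$ be the number of answers of level $j$ that are possible on $Q$, and let $\pi_j$ be their total conditional probability. By Step 1, there are at most $C$ possible active sets for each level. Since $\Lambda_{1,g}$ is bounded on $W$, we have $M_1\le C$.

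Let $j\ge2$ be a possible level, so that $r_j\le D$ by (3.12). The values of $\ell_{j,g}(x)$ lie in a fixed translate of $2^{-j}\mathbb Z$. Hence
$$M_j\le C(1+2^jD)\le CA_jD/r_j.$$
At this level $\|x-z\|\le5r_j/\theta$. Choose $(z_0,\tau_0)\in Q$ with $\|x-z_0\|\ge D/2$, and a unit functional $g_0$ norming $x-z_0$. Lemma 2.5, applied to $\omega\mapsto\langle g_0,x-z\rangle$, gives
$$\pi_j\le Cr_j/D.$$

Let $j_0$ be the least $j$ with $r_j\le D$, and let $p_a$ be the conditional probability of the answer $a$. By Hölder's inequality and (3.10),
$$\sum_ap_a^{2/3}\le\sum_jM_j^{1/3}\pi_j^{2/3}\le C+C\sum_{j\ge j_0}\Big(\frac{A_jr_j}{r_{j_0}}\Big)^{1/3}\le CA_{j_0}^{1/3}.\tag{3.13}$$
Since $\mathbb P(Q)\le D^n$ and $r_j\le C2^{-j/2}$, we also have $j_0\le C(1-\log\mathbb P(Q))$.

*Step 3: conclusion.* Let $Q_i$ be the cell after $i$ answers, and put $I_i:=-\log\mathbb P(Q_i)$. This is a nondecreasing sequence with $I_0=0$. For $y\ge2$, (3.13) gives
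$$\mathbb E\big[e^{(I_{i+1}-I_i)/3}\mid Q_i\big]\le(Cy\log^2y)^{1/3}\qquad\text{on }\{I_i<y\}.$$
Stopping the sequence when it first reaches $y$ and using Markov's inequality, we obtain
$$\mathbb P(I_N\ge y)\le(Cy\log^2y)^{N/3}e^{-y/3}.$$

On a cell $Q_i$, both $x_i$ and $F(x_i)$ are constant. If $x_i$ is $\varepsilon$-optimal, then $\|z-x_i\|\le\kappa_0\varepsilon$ and $F(x_i)-\varepsilon\le\tau\le F(x_i)$. These conditions define a set of probability at most $C\varepsilon^k$. For each $i$, at most $e^y$ cells have $I_i<y$. Therefore
$$\mathbb P(T_\varepsilon\le N)\le(Cy\log^2y)^{N/3}e^{-y/3}+CNe^{y-kL}.$$
Take $y:=kL-4\log L$, and let $N$ be the integer part of the bound in (3.9). For large $L$ the first term is at most $\exp(-L/\log L)$, and the second is at most $CL^{-3}$. This proves (3.9). □

### 3.3. The optimal rates

We can now state the main result.

**Theorem 3.5.** *Let $n\ge1$ and $\kappa_0>1$. There is $L_0=L_0(n,\kappa_0)$ with the following property. Let $X$ be an $n$-dimensional normed space, $L=\log(1/\varepsilon)\ge L_0$ and $\kappa_0\le\kappa\le\exp(L^{1/20})$. Put $k=n+1$ for the class $\mathcal W(X,\kappa)$ and $k=n$ for the class $\mathcal W_0(X,\kappa)$. Then*
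$$\frac{kL}{\log L+3\log\log L}\le N^{\rm ran}(\varepsilon)\le\frac{kL}{\log L-11\log\log(\kappa L)}$$
*and*
$$N^{\rm ran}(\varepsilon)\le N^{\rm det}(\varepsilon)\le\frac{nkL}{\log L-11\log\log(\kappa L)}.$$
*In particular, $N^{\rm ran}(\varepsilon)=(k+o(1))L/\log L$ as $\varepsilon\to0$ whenever $\kappa\ge\kappa_0$ and $\log\kappa=L^{o(1)}$.*

*Proof.* The upper estimates are Proposition 3.3. For the lower estimate, (3.9) shows that the expectation of $T_\varepsilon$, averaged over the random function $F$, is at least $(1-L^{-2})kL/(\log L+\frac52\log\log L)$. This exceeds the stated bound for large $L$. □

In Theorem 3.5 the method and the worst function may depend on $\varepsilon$. The next theorem concerns one method, run indefinitely on one function.

**Theorem 3.6.** *Let $X\neq\{0\}$ be a Banach space. Then we have the following assertions.*

(I) *If $\dim X=n<\infty$, there are $c=c(n)>0$ and a deterministic method, independent of $\kappa$, such that*
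$$e_N\le N^{-cN}\qquad\text{for all }N\ge N_0(n,\kappa),$$
*for every $\kappa\ge1$, every $F\in\mathcal W(X,\kappa)$ and every oracle.*

(II) *If $\dim X=n<\infty$ and $\kappa>1$, then for every deterministic method there are $F\in\mathcal W(X,\kappa)$ and an oracle such that, for each $a>1/(n+1)$,*
$$e_N\ge N^{-aN}\qquad\text{for all large }N.$$
*The same holds for $\mathcal W_0(X,\kappa)$ with $a>1/n$.*

(III) *If $\dim X=\infty$, then for every deterministic method there are $F\in\mathcal W_0(X,16)$ and an oracle such that $e_N\ge2^{-N-3}$ for all $N$.*

*Consequently, a deterministic method with $e_N^{1/N}\to0$ for every $F\in\bigcup_\kappa\mathcal W(X,\kappa)$ and every oracle exists if and only if $X$ is finite-dimensional.*

*Proof.* (I) Let $L$ run through the large powers of $2$. For each $L$, run the deterministic method of Proposition 3.3 with the parameter $\exp(L^{1/20})$ in place of $\kappa$, for its guaranteed number $O(L/\log L)$ of queries. For large $N$, a run with $L\ge cN\log N$ is completed within the first $N$ queries. It finds an $e^{-L}$-optimal point as soon as $L\ge(\log\kappa)^{20}$.

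(II) Apply Proposition 3.4 with $\kappa_0=\kappa$ and integer $L$. By the Borel–Cantelli lemma, for almost every $F$ the event in (3.9) occurs only finitely often. Fix such an $F$ and $a>1/k$, and take $L:=\lfloor aN\log N\rfloor$. For large $N$ the bound in (3.9) exceeds $N$. Hence $e_N>e^{-L}\ge N^{-aN}$.

(III) We construct the function while the method runs. When $x_i$ is queried, let
$$E_i:=\operatorname{span}\{x_1,\dots,x_i,v_1,\dots,v_{i-1}\}.$$
Choose finitely many unit functionals whose maximum is at least $\|\cdot\|/2$ on $E_i$. Choose a unit vector $v_i$ annihilated by them and by $g_1,\dots,g_{i-1}$. For $u\in E_i$,
$$\|v_i-u\|\ge\max\{\|u\|/2,\,1-\|u\|\}\ge1/3.$$
So there is $g_i\in X^*$ with $\|g_i\|\le1$ that vanishes on $E_i$ and satisfies $\langle g_i,v_i\rangle=-1/3$. Put
$$h_i(x):=\Big\|x-\sum_{j<i}2^{-j}v_j\Big\|+3\cdot2^{-i},\qquad\psi_i:=\frac{15g_i+h_i}{16}.$$
Answer with the value and a subgradient of $\max_{j\le i}\psi_j$ at $x_i$, repeating the earlier answer if the query is repeated.

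Let $z:=\sum_{j\ge1}2^{-j}v_j\in\mathbb B$ and $F:=\max\{\|\cdot-z\|/16,\ \sup_i\psi_i\}$. We have $\langle g_i,z\rangle=-2^{-i}/3$ and $h_i(z)\le5\cdot2^{-i}$. Thus $F(z)=0$ and $F\in\mathcal W_0(X,16)$.

Furthermore, $h_{i+1}\le h_i-2^{-i-1}$, the functions $h_i$ decrease to $\|\cdot-z\|$, and $\psi_j(x_i)=h_j(x_i)/16$ for $j\ge i$. Since all the $\psi_j$ are $1$-Lipschitz, $F=\max_{j\le i}\psi_j$ near $x_i$. So the answers are correct for $F$, and $F(x_i)\ge h_i(x_i)/16\ge2^{-i-3}$. □

**Remark 3.7.** Assertion (II) excludes convergence of any order greater than one, in particular quadratic convergence, as a consequence of weak sharpness alone. For $n=1$, Theorem 3.5 gives the same leading constant for deterministic and randomized methods. For $n\ge2$ we have not determined the deterministic constant. The results count queries only, and no attempt has been made to control the dependence of $L_0$ on $n$.

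## 4. Optimal rates for convex infinite optimization problems

Throughout this section $\dim X=n<\infty$ and $S\ne\emptyset$. We assume that $f$ and all the $\phi_y$ are convex and $M$-Lipschitz on $X$. Then $\hat f$ is finite and $M'$-Lipschitz, where $M':=2M+1$.

No topology is given on $Y$, so a most violated constraint need not exist. We therefore use the following access to problem (1.1). In one *step*, the method chooses $x\in X$ and $\eta>0$. It receives a value and a subgradient at $x$ of each of $f$, $\mathrm d_\Omega$ and $[\phi_y]_+$, for some $y$ with
$$[\phi_y]_+(x)\ge\sup_{y'\in Y}[\phi_{y'}]_+(x)-\eta.$$
The sum of the three cuts is an *$\eta$-cut* of $\hat f$ at $x$, that is, an affine function $\ell\le\hat f$ with $\ell(x)\ge\hat f(x)-\eta$.

The following proposition shows that such cuts suffice. Interpreting inexact answers as exact answers for a nearby function is an idea from [10]. The additional point here is to keep that function weakly sharp.

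**Proposition 4.1.** *Suppose that a deterministic method satisfies $T_\varepsilon\le N$ on $\mathcal W(X,2\kappa)$ for every oracle. Then there is a deterministic method which, for every $F\in\mathcal W(X,\kappa)$, queries a $3\varepsilon$-optimal point within $N$ requests for $(\varepsilon/N)$-cuts.*

*Proof.* Put $\eta:=\varepsilon/N$. When the given method queries $x_i$, obtain an $\eta$-cut $\ell_i$ of $F$ at $x_i$, and set $\ell_i':=\ell_i+(N+1-i)\eta$. Return the value and slope of the first of $\ell_1',\dots,\ell_i'$ that is largest at $x_i$.

Let $G:=\max\{F,\ell_1',\dots,\ell_N'\}$. This function is convex and $1$-Lipschitz, and $F\le G\le F+\varepsilon$. Since $\ell_i'(x_i)\ge F(x_i)+(N-i)\eta$, neither $F$ nor a later $\ell_j'$ exceeds $\ell_i'$ at $x_i$. So all the answers are exact for $G$, and repeated queries receive the same answer.

If $G(x_i)\le F_*+2\varepsilon$ for some $i$, we are done. Otherwise the answers are also exact for $\tilde G:=\max\{G,F_*+2\varepsilon\}$. This function has minimum $F_*+2\varepsilon$, and its solution set contains $S_F$. It suffices to show that $\tilde G$ is $2\kappa$-sharp, for then some query satisfies $F(x_i)\le\tilde G(x_i)\le F_*+3\varepsilon$.

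Let $G(x)>F_*+2\varepsilon$, and let $z$ be a nearest point to $x$ in $S_F$. Since $G(z)\le F_*+\varepsilon$, there is $u\in[z,x]$ with $G(u)=F_*+2\varepsilon$. Then $\|u-z\|=\mathrm d_{S_F}(u)\le2\kappa\varepsilon$. By convexity,
$$\frac{G(x)-G(u)}{\|x-u\|}\ge\frac{G(u)-G(z)}{\|u-z\|}\ge\frac1{2\kappa}.$$
As $u$ minimizes $\tilde G$, the proof is complete. □

The hypothesis of the next theorem holds under the global or the bounded weak sharp minima property. It also holds under the local property at a solution, for a small enough ball near that solution.

**Theorem 4.2.** *Let $M$, $x_0$ and $R>0$ be given, with $S\cap\mathbb B(x_0,R)\ne\emptyset$. Suppose that (1.2) holds on $\mathbb B(x_0,2R)$ for some unknown $\alpha\in(0,M']$. There is a deterministic method such that, for every $N\ge N_0(n,M'/\alpha)$, one of its first $N$ steps is made at a point $x$ with*
$$\hat f(x)-\lambda\le3M'R\,N^{-cN}\qquad\text{and}\qquad\mathrm d_S(x)\le\frac{12M'R}\alpha\,N^{-cN}.$$
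*Here $c>0$ depends only on $n$, and the index set $Y$ is arbitrary.*

*Proof.* Let $D:=\mathbb B(x_0,2R)$. By (1.2), a point of $S\cap\mathbb B(x_0,R)$ is a local, and hence global, minimizer of $\hat f$. So $\min\hat f=\lambda$, $S\subseteq S_{\hat f}$ and $S_{\hat f}\cap D=S\cap D$. Lemma 2.3, applied to $\hat f/M'$, gives
$$\hat f+2M'\mathrm d_D-\lambda\ge\tfrac\alpha4\,\mathrm d_{S\cap D}\quad\text{on }X.\tag{4.1}$$
Therefore
$$F(u):=\frac{(\hat f+2M'\mathrm d_D)(x_0+Ru)}{3M'R}$$
belongs to $\mathcal W(X,12M'/\alpha)$. One step provides a cut of $F$ with any prescribed positive tolerance. Carry out the successive runs in the proof of Theorem 3.6(I), each modified by Proposition 4.1. After decreasing $c$, one of the first $N$ points is $N^{-cN}$-optimal for $F$ whenever $N\ge N_0$. Both estimates follow, the second by (4.1). □

The form of this rate is optimal already for countable systems of linear inequalities.

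**Theorem 4.3.** *Let $0<\alpha<1$. For every deterministic method there is a problem (1.1) with $f=0$, $\Omega=X$ and countably many $1$-Lipschitz affine constraints, which has a unique solution, lying in $\mathbb B$, and the global weak sharp minima property with modulus $\alpha$, such that the following holds. If each step at an infeasible point is answered by all the most violated constraints, then for each $a>1/n$,*
$$\min_{i\le N}\mathrm d_S(x_i)\ge N^{-aN}\qquad\text{for all large }N.$$

*Proof.* Take as constraints the functions $\ell_{j,g}$ in the proof of Proposition 3.4, with $k=n$ and $\kappa_0=1/\alpha$. Then $S=\{z\}$, $\lambda=0$, $\hat f=F$ and $\alpha\,\mathrm d_S\le F\le\mathrm d_S$. Estimate (3.9) allows all the active constraints to be revealed. Hence the proof of Theorem 3.6(II) applies and gives the assertion for almost every $z$. □

## REFERENCES

[1] U. Betke and M. Henk, Approximating the volume of convex bodies, Discrete Comput. Geom., 10 (1993), pp. 15–21.

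[2] G. Braun, C. Guzmán, and S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, IEEE Trans. Inform. Theory, 63 (2017), pp. 4709–4724.

[3] J. V. Burke and S. Deng, Weak sharp minima revisited, Part I: Basic theory, Control Cybern., 31 (2002), pp. 439–469.

[4] J. V. Burke and M. C. Ferris, Weak sharp minima in mathematical programming, SIAM J. Control Optim., 31 (1993), pp. 1340–1359.

[5] V. Charisopoulos and D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611, 2022.

[6] M. C. Ferris, Finite termination of the proximal point algorithm, Math. Program., 50 (1991), pp. 359–366.

[7] B. Gebken and M. Ulbrich, Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models, arXiv:2603.23236, 2026.

[8] J.-L. Goffin, On convergence rates of subgradient optimization methods, Math. Program., 13 (1977), pp. 329–347.

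[9] R. Hettich and K. O. Kortanek, Semi-infinite programming: Theory, methods, and applications, SIAM Rev., 35 (1993), pp. 380–429.

[10] P. Kerger, M. Molinaro, H. Jiang, and A. Basu, A universal transfer theorem for convex optimization algorithms using inexact first-order oracles, in Proceedings of the 41st International Conference on Machine Learning, 2024.

[11] C. Li, L. Meng, L. Peng, Y. Hu, and J.-C. Yao, Weak sharp minima for convex infinite optimization problems in normed linear spaces, SIAM J. Optim., 28 (2018), pp. 1999–2021.

[12] R. Mifflin, Semismooth and semiconvex functions in constrained optimization, SIAM J. Control Optim., 15 (1977), pp. 959–972.

[13] A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[14] B. T. Polyak, Minimization of unsmooth functionals, USSR Comput. Math. Math. Phys., 9 (1969), pp. 14–29.

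[15] T. Radzik, Newton's method for fractional combinatorial optimization, in Proceedings of the 33rd Annual Symposium on Foundations of Computer Science, 1992, pp. 659–669.

[16] A. L. Wang, Optimal subgradient methods for Lipschitz convex optimization with error bounds, arXiv:2512.13863, 2025.

[17] X. Y. Zheng and X. Q. Yang, Global weak sharp minima for convex (semi-)infinite optimization problems, J. Math. Anal. Appl., 348 (2008), pp. 1021–1028.
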